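# Distributed learning in congested environments with arbitrarily many agents

Claude

*Autonomous unpublished manuscript*

## Abstract

How long does a very large population need to learn to share a few resources well, if its members cannot communicate? We study $N$ agents with unknown, agent-specific, load-dependent utilities for $M$ resources. Each agent sees only its own noisy rewards. Existing guarantees deteriorate polynomially or exponentially with $N$. We prove that the learning time need not grow with $N$ at all, provided that every agent is sensitive to overload, and we determine it. For fixed $M\ge 3$, coming within $\varepsilon$ of the optimal welfare per agent in all large populations takes $\tilde\Theta(\varepsilon^{-M})$ time slots. A central planner needs only $\tilde O(\varepsilon^{-3})$. The upper bound is attained by one anonymous rule that does not know $N$. The exponent must grow linearly with $M$ even for populations of size polynomial in $1/\varepsilon$ that share a random string.

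keywords: Distributed learning, congestion games, large populations, price of no communication.

## I. Introduction

Consider $N$ agents who repeatedly choose among $M$ server pools or frequency bands, where $M$ is small and $N$ is huge. An agent's utility depends on the resource it picks and falls with the fraction of the population that picks the same one. These utility functions differ between agents and are initially unknown. An agent observes a noisy sample of its own utility and nothing else.

Boyarski, Leshem and Krishnamurthy [1] posed the problem of maximizing welfare under such feedback when $N\gg M$. For round-robin sharing they obtained regret $O(\log^{3+\delta}T)$ over $T$ slots. Their analysis treats $N$ as a constant. It estimates $N$ from averages of relative accuracy $2^{-N-4}$, and its content agents experiment with probability exponentially small in $N$. This leaves open whether a large population can learn within a time that does not grow with its size.

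This paper shows that it can, and finds the time required up to logarithmic factors. Let $\varepsilon$ be the tolerated loss of welfare per agent.

1. A single anonymous rule learns in $\tilde O(\varepsilon^{-\max\{M,3\}})$ slots for every $N\ge\varepsilon^{-7}$ (Theorem IV.2). The utilities need not be continuous, and the welfare need not be concave.
2. Every distributed algorithm needs $\tilde\Omega(\varepsilon^{-M})$ slots in large enough populations (Theorem V.1). This holds even if the agents have identities and know $N$ and their own utilities. A central planner needs $\tilde O(\varepsilon^{-3})$ slots.
3. Even with shared randomness, $\Omega(\varepsilon^{-M/6})$ slots are needed when $N$ is of order $\varepsilon^{-M/2}$ and $M\ge7$ (Theorem V.2).

The same fact drives both directions. One agent barely affects the others, but the load is an average over all agents and everybody feels it. We use this to let the population vote, compute averages and solve convex programs, each in poly-logarithmic time. Conversely, a very large population can learn about itself only through such averages, and this forces a nearly exhaustive search over load vectors.

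Our model is a congestion game with agent-specific utilities [2]. The algorithm of [1] builds on the perturbed Markov chains of [3], [4]. For general load-dependent rewards, Magesh and Veeravalli [5] obtain regret $O(\log^{1+\delta}T)$. These results concern the exact optimum for fixed $N$ as $T\to\infty$. Ours concern an approximate optimum uniformly in $N$, and neither kind of guarantee implies the other.

In the collision model, agents can send each other bits by colliding on purpose [6], [7]; see the survey [8]. These protocols assume $N\le M$, and their cost grows with $N$. Work on bandit learning in congestion games [9] and in mean-field games [10] targets equilibria, which may have poor welfare, and its bounds under bandit feedback are polynomial in $N$. We know of no earlier guarantee of near-optimal welfare for heterogeneous agents that uses only their own noisy rewards and is independent of $N$.

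Several of our tools have precedents. Searching a grid of load vectors and solving a convex program at each point follows Cummings, Kearns, Roth and Wu [11], who have a central mediator. Computing through a shared medium goes back at least to [12], and amplification of a noisy majority appears in [13]. We break ties with the exponential perturbations of [14], fixed in advance by Newman's argument [15]; a related coordination difficulty is treated in [16]. The lower bounds draw on statistical queries [17], propagation of chaos [18], and $L_1$-widths of orthonormal systems [19].

Section II sets up the model and Section III gives the algorithm. Section IV states the main theorem and analyzes the algorithm. Section V gives the lower bounds. The appendix contains standard inequalities and the remaining proofs.

## II. Distributed sharing of congested resources in a large population

Time is slotted and the agents are synchronized. In slot $t$, agent $n$ chooses $m_n^t\in\{0,1,\dots,M\}$. Action $0$ means staying idle and has utility $0$. (The algorithm of [1] also uses an idle action. We allow it in the benchmark as well.) The *load* of resource $m$ is
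$$x_m^t=\frac1N\sum_{n=1}^N\mathbb 1(m_n^t=m).$$
The utility of agent $n$ on resource $m$ is an unknown nonincreasing function $U_{n,m}:[0,1]\to[0,1]$ of the load. An agent on resource $m$ observes only
$$r_n^t=U_{n,m}(x_m^t)+\nu_n^t .$$
The noise is i.i.d. over agents and slots, has mean zero, and is sub-Gaussian with variance proxy $b>0$.

We assume that every agent feels overload on at least one resource. For a known $\gamma\in(0,1]$, each agent $n$ has some $m$ with
$$U_{n,m}(x)-U_{n,m}(x')\ge\gamma(x'-x)\qquad\text{for }1-\gamma\le x\le x'\le1. \tag{1}$$
Without a condition of this kind the problem cannot be solved (Appendix C).

The basic example is round-robin sharing of a pool of $c_mN$ servers:
$$U_{n,m}(x)=u_{n,m}\min\{1,c_m/x\}. \tag{2}$$
The utilities of [1] are the case $c_m=1/N$. There the welfare per agent is at most $M/N$, so our guarantees are vacuous. They address systems whose capacity grows with the population.

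The welfare per agent, $W^t$, is the mean of the $N$ utilities in slot $t$. Its maximum over all allocations is $W^*$. Slot $t$ is *$\varepsilon$-bad* if $W^t<W^*-\varepsilon$. Let $B_\varepsilon(T)$ be the expected number of $\varepsilon$-bad slots among the first $T$. The regret per agent, $R(T)=TW^*-\mathbb E\sum_{t\le T}W^t$, satisfies
$$\varepsilon B_\varepsilon(T)\le R(T)\le\varepsilon T+B_\varepsilon(T). \tag{3}$$

In a *distributed algorithm*, each agent acts on its own past actions, its own rewards and private coins. The rule may depend on $N$ and on the agent's index.

**Definition II.1.** The *learning time* $T^*(\varepsilon)$ is the least $T\ge1$ with the following property. For every $N\ge\varepsilon^{-7}$, some distributed algorithm has $B_\varepsilon(T)\le T/2$ on all instances with $N$ agents.

Throughout, $M,\gamma,b$ are fixed and $\varepsilon$ is sufficiently small in terms of them. The positive constants $c,C$ and all implied constants depend only on $M,\gamma,b$. A tilde hides powers of a logarithm.

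## III. Learning a near-optimal allocation

How can agents coordinate when none of them can be heard individually? The *Estimate, Vote, Exploit* (EVE) algorithm keeps the three-phase layout of [1].

1. Each agent estimates its own utilities on a grid of loads.
2. The population negotiates, by voting, the value of each candidate load vector and prices that implement it.
3. Each agent selects a good candidate and responds to its prices.

The parameters are $h=1/\lceil12M/\varepsilon\rceil$, $\eta=h^{M+6}$, and $\tau$, the largest power of two not exceeding $h^{13/4}$. Every subroutine has a fixed length, so an agent that makes an error still keeps the common timetable.

**Estimation phase.** A *level* is a positive multiple $y$ of $h$ with $y+3h\le1$. For each resource $m$ and level $y$ there is a block of $k_1=\lceil20bh^{-2}\ln(1/h)\rceil$ slots. In each slot, every agent independently uses $m$ with probability $y+2h$ and is otherwise idle.

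Agent $n$ averages the rewards it received on $m$ in the block, subtracts $h/\sqrt y$, and clips the result to $[0,1]$. Call this $v_{n,m}(y)$, taken to be $0$ if there were no samples. Also set $v_{n,m}(0)=0$.

**Negotiation phase.** A *plan* is a vector $x\in\mathbb R^M$ whose entries are levels or zero and sum to at most $1$. The set $\mathcal X$ of plans has at most $h^{-M}$ elements. For prices $p\in[0,2]^M$ define
$$\phi_{n,x}(p)=h\ln\Big(1+\sum_{m=1}^Me^{(v_{n,m}(x_m)-p_m)/h}\Big),$$
$$\Phi_x(p)=p\cdot x+\frac1N\sum_n\phi_{n,x}(p),\qquad V(x)=\min_{p\in[0,2]^M}\Phi_x(p).$$
The function $\Phi_x$ is a smoothed dual of the problem of assigning agents to resources with capacities $x$. The associated choice probabilities are
$$\pi_{n,m}(x,p)=\frac{e^{(v_{n,m}(x_m)-p_m)/h}}{1+\sum_{m'}e^{(v_{n,m'}(x_{m'})-p_{m'})/h}}. \tag{4}$$
The population minimizes $\Phi_x$ with three nested subroutines.

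*Vote.* Agent $n$ has an input $z_n\in[-1,1]$ and draws an opinion in $\{\pm1\}$ with mean $z_n$. Put $w=\gamma^2/64$ and $k_2=\lceil16Mbw^{-2}\ln(4/\eta)\rceil$. The following stage is repeated $\log_2(1/\tau)+1$ times, and the final opinion is the output.

1. Each agent independently joins team 1 with probability $\gamma/2$, team 2 with probability $\gamma/2$, and otherwise neither.
2. For each team $i$, resource $m$ and sign $o$, there is a block of $k_2$ slots. In it, the members of team $i$ with opinion $o$ are idle and everyone else uses $m$.
3. Agent $n$ takes the first team $i$ to which it does not belong. From its average rewards in those blocks it forms $D_n=\sum_m(\bar r_n^{\,i,m,+}-\bar r_n^{\,i,m,-})$.
4. It draws a new opinion whose mean is $D_n/w$ clipped to $[-1,1]$.

*Average.* Agent $n$ has an input $y_n\in[0,1]$ and an estimate $e_n$, initially $1/2$. For $s=\frac18,\frac1{16},\dots,2\tau$, the following round is played. The final $e_n$ is the output.

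1. There is one Vote for each residue $r$ modulo $29$. Agent $n$ takes a point of $\{is:i\in\mathbb Z,\ i\equiv r\}$ nearest to $e_n$, clips it to $[0,1]$, and inputs $y_n$ minus this threshold.
2. It considers the points $is\in[0,1]$ within $6s$ of $e_n$. It resets $e_n$ to the largest one whose Vote (that of residue $i$) returned $+1$, or to $0$ if there is none.

*Search.* Agent $n$ has a function $f_n:[0,1]^M\to[0,1]$. The call $\mathrm{Search}_k(q_1,\dots,q_k)$ returns a point and a value. Each agent computes with its own copies of all variables. Put $J=\lceil\log_{3/2}(1/\tau)\rceil$.

- If $k=M$, run Average on the inputs $f_n(q)$. Return $q$ and the result.
- If $k<M$, set $a=0$, $\ell=1$, and repeat the following steps $J$ times.
  1. Call $\mathrm{Search}_{k+1}$ with $q_{k+1}=a+\ell/3$, and then with $q_{k+1}=a+2\ell/3$.
  2. Run Average with input $1$ if the second value was smaller, and $0$ otherwise. Let $\lambda$ be the result.
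  3. Set $a\leftarrow a+\lambda\ell/3$ and then $\ell\leftarrow2\ell/3$.

  Finally, return the output of $\mathrm{Search}_{k+1}$ with $q_{k+1}=a$.

For each plan $x$, the agents run $\mathrm{Search}_0$ with $f_n(q)=\frac14\big(2q\cdot x+\phi_{n,x}(2q)\big)$. Agent $n$ stores twice the returned point as $\hat p_n(x)$ and four times the returned value as $\hat V_n(x)$.

**Exploitation phase.** If two plans are nearly tied, maximizing $\hat V_n$ could split the population between them. To prevent this, the algorithm contains a fixed table $\xi^1,\xi^2,\ldots\in\mathbb R_+^{\mathcal X}$, supplied by Lemma IV.7. The same table serves all instances, so no shared randomness is needed. In the $j$-th slot of this phase, agent $n$ picks a plan $x$ maximizing $\hat V_n(x)+\xi^j(x)$. It uses resource $m$ with probability $\pi_{n,m}(x,\hat p_n(x))$ and is otherwise idle.

> **Algorithm 1: EVE, as run by agent $n$.** Input: $M,\gamma,b,\varepsilon$.
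> 1. For every resource $m$ and level $y$, compute $v_{n,m}(y)$.
> 2. For every plan $x$, run $\mathrm{Search}_0$ to obtain $\hat p_n(x)$ and $\hat V_n(x)$.
> 3. For $j=1,2,\dots$, pick $x\in\arg\max(\hat V_n+\xi^j)$ and draw an action from (4) at prices $\hat p_n(x)$.

## IV. Analysis of the EVE algorithm

We state the main theorem first. Its upper bound is then reduced to a sequence of lemmas.

**Theorem IV.1.** Let $M\ge3$ and $\gamma\le1/(4M)$. Then
$$c\,\varepsilon^{-M}\ln^{-M^2/2}(1/\varepsilon)\le T^*(\varepsilon)\le C\,\varepsilon^{-M}\ln^{M+3}(1/\varepsilon).$$

*Proof.* Apply Theorem IV.2 with $T=\lceil4T_0\rceil$, and Theorem V.1. ∎

**Theorem IV.2.** Let $M\ge1$ and $\gamma\in(0,1]$. For every $N\ge\varepsilon^{-7}$, every instance and every $T$, EVE satisfies
$$B_\varepsilon(T)\le T_0+\varepsilon T,\qquad T_0=C\varepsilon^{-3}\ln\tfrac1\varepsilon+C\varepsilon^{-M}\ln^{M+3}\tfrac1\varepsilon .$$

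Call agent $n$ *accurate* if, for all resources $m$ and levels $y$,
$$U_{n,m}(y+3h)-2h/\sqrt y\le v_{n,m}(y)\le U_{n,m}(y+h). \tag{5}$$
A Vote is *decisive* if the mean of its inputs has absolute value at least $\tau$. An agent is *sound* if it outputs the sign of this mean in every decisive Vote, and *faulty* otherwise.

We will often use that $N\tau^2\ge c\varepsilon^{-1/2}$. In particular, $e^{-cN\tau^2}$ and $e^{-cNh^2}$ are smaller than any fixed power of $h$.

*Proof of Theorem IV.2.* The Estimation phase has $O(h^{-3}\ln(1/h))$ slots, and Lemma IV.4 bounds the length of the Negotiation phase. With probability at least $1-2h$, the events of Lemmas IV.3 and IV.4 both hold. Condition on such an outcome of the first two phases.

Consider an exploitation slot $j$ that is clear for $V$ in the sense of Lemma IV.7. Every sound agent knows $V$ to within $h^3/4$. Hence all sound agents pick the same plan $x$, and $V(x)\ge\max V-h$. By Lemmas IV.5 and IV.6, with probability at least $1-h$ the welfare in this slot is at least
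$$W^*-7Mh-h-4Mh\ge W^*-\varepsilon .$$
At most $Ch^{-M}\ln(1/h)+4hT$ slots are not clear. Altogether $B_\varepsilon(T)\le T_0+7hT\le T_0+\varepsilon T$. ∎

**Lemma IV.3.** With probability at least $1-h$, all but $hN$ agents are accurate.

*Proof.* Fix an agent and a block $(m,y)$. By Hoeffding's inequality, all loads of $m$ in the block lie in $[y+h,y+3h]$ except with probability $2k_1e^{-2Nh^2}$. By Chernoff's inequality, the agent gets at least $k_1y/2$ samples except with probability $e^{-k_1h/8}$.

Given actions with these properties, its average noise exceeds $h/\sqrt y$ in absolute value with probability at most $2e^{-k_1h^2/(4b)}\le2h^5$. Otherwise (5) holds by monotonicity. There are at most $M/h$ blocks, so the agent is inaccurate with probability at most $h^2$. Markov's inequality completes the proof. ∎

**Lemma IV.4.** The Negotiation phase has $O(h^{-M}\ln^{M+3}(1/h))$ slots. With probability at least $1-h$, at most $\tau N$ agents are faulty. In that case every plan $x$ has a price vector $p(x)\in[0,2]^M$ such that, for all sound $n$,
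$$\Phi_x(p(x))\le V(x)+\tfrac{h^3}4,\qquad\|\hat p_n(x)-p(x)\|_\infty\le8\tau,\qquad|\hat V_n(x)-V(x)|\le\tfrac{h^3}4 .$$

*Proof.* For $k<M$, $\mathrm{Search}_k$ makes $2J+1$ calls to $\mathrm{Search}_{k+1}$ and $J$ calls to Average. So $\mathrm{Search}_0$ uses $O(J^M)$ calls to Average. Each has $O(\ln(1/h))$ Votes, and each Vote has $O(\ln^2(1/h))$ slots. This gives the length.

There are $\tilde O(h^{-M})$ Votes in all. By Lemma IV.10, the expected fraction of faulty agents is $\tilde O(h^{-M}\eta)=\tilde O(h^6)\le h\tau$. Markov's inequality gives the second claim.

Each $f_n$ is convex, has values in $[0,1]$, and is $1$-Lipschitz in the maximum norm. Their mean is $\Phi_x(2q)/4$. The last claim follows from Lemma IV.8, because $\kappa=o(h^3)$ there. ∎

**Lemma IV.5.** If all but $hN$ agents are accurate, then $\max_xV(x)\ge W^*-7Mh$.

*Proof.* Take an optimal allocation, with loads $x^*$. Let $x_m$ be the largest level with $x_m+3h\le x_m^*$, or $0$ if there is none. Then $x$ is a plan and $x_m^*-x_m\le4h$.

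Put $\sigma_{n,m}=x_m/x_m^*$ if the allocation places $n$ on $m$, and $\sigma_{n,m}=0$ otherwise. Then $\frac1N\sum_n\sigma_{n,m}=x_m$ and
$$\phi_{n,x}(p)\ge\sum_m\sigma_{n,m}\big(v_{n,m}(x_m)-p_m\big).$$
Hence, for every $p$,
$$\Phi_x(p)\ge\frac1N\sum_{n,m}\sigma_{n,m}v_{n,m}(x_m)\ge\frac1N\sum_{n,m}\sigma_{n,m}U_{n,m}(x_m^*)-h-2h\sum_m\sqrt{x_m}.$$
The second step uses (5), and the term $h$ accounts for inaccurate agents. The first term on the right is at least $W^*-4Mh$. ∎

**Lemma IV.6.** Suppose the events of Lemmas IV.3 and IV.4 hold, and all sound agents pick plan $x$ in slot $t$. Then $W^t\ge V(x)-4Mh$ with probability at least $1-h$.

*Proof.* Write $p=p(x)$, $\pi_{n,m}=\pi_{n,m}(x,p)$ and $d_m=\frac1N\sum_n\pi_{n,m}$. We have $\partial_m\Phi_x(p)=x_m-d_m$, and $0\le\partial_m^2\Phi_x\le1/(4h)$ everywhere.

If $|x_m-d_m|>h/2$, moving $p_m$ downhill by $h^2$ lowers $\Phi_x$ by at least $3h^3/8>h^3/4$. Such a move must therefore leave $[0,2]$. If $d_m>x_m+h/2$, this forces $p_m>2-h^2$, so $d_m\le e^{-1/(2h)}<h/2$, a contradiction. If $d_m<x_m-h/2$, it forces $p_m<h^2$. In all cases,
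$$d_m\le x_m+h/2,\qquad p_m(x_m-d_m)\le h .$$

The quantity $\phi_{n,x}(p)$ equals $\sum_m\pi_{n,m}(v_{n,m}(x_m)-p_m)$ plus $h$ times the entropy of the agent's choice. That entropy is at most $\ln(M+1)\le M$. Thus
$$\frac1N\sum_{n,m}\pi_{n,m}v_{n,m}(x_m)\ge\Phi_x(p)-p\cdot(x-d)-Mh\ge V(x)-2Mh .$$

A sound agent's actual probabilities are within a factor $e^{16\tau/h}=1+o(h)$ of $\pi_{n,m}$. The faulty agents form a fraction $o(h)$. By Hoeffding's inequality, with probability at least $1-h$, every load is at most $x_m+h$ and the mean of the estimates $v_{n,m}(x_m)$ at the chosen actions is at least $V(x)-2Mh-h$. Here idle agents count as $0$.

By (5), each accurate agent then receives at least its estimate. Inaccurate agents cost at most another $h$. ∎

**Lemma IV.7.** Call $j$ *clear* for $V\in[0,4]^{\mathcal X}$ if $\|\xi^j\|_\infty\le h$ and the largest entry of $V+\xi^j$ exceeds all others by more than $h^3$. There is a table such that, for all $V$ and $T$, at most $Ch^{-M}\ln(1/h)+4hT$ indices $j\le T$ are not clear for $V$.

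*Proof.* Draw all entries independently from the exponential law with mean $\rho=h/\ln(h^{-M-1})$. Then $\mathbb P(\|\xi^j\|_\infty>h)\le h$.

Such a variable $X$ satisfies $\mathbb P(X>u+\delta)\ge e^{-\delta/\rho}\,\mathbb P(X>u)$ for all real $u$ and $\delta\ge0$. Fix $V$. Apply this to each entry, conditionally on the others, and sum over entries. The largest entry of $V+\xi^j$ therefore leads by more than $3h^3$ with probability at least $e^{-3h^3/\rho}\ge1-h$.

Let $Y_T$ count the indices $j\le T$ at which one of these two properties fails. Then $e^{Y_T-4hT}$ is a supermartingale. By Ville's inequality, $Y_T\le A+4hT$ for all $T$, except with probability $e^{-A}$.

Take $A=1+|\mathcal X|\ln(5h^{-3})$ and a union bound over a grid of mesh $h^3$ in $[0,4]^{\mathcal X}$. Some table works for all grid points. Passing from a nearest grid point to an arbitrary $V$ reduces a lead by at most $2h^3$. ∎

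**Lemma IV.8.** Suppose at most $\tau N$ agents are faulty. Let each $f_n$ be convex and $1$-Lipschitz in the maximum norm, and put $F=\frac1N\sum_nf_n$ and $\kappa=10(2J+1)^M\tau$. There is a point $q\in[0,1]^M$ with $F(q)\le\min F+\kappa$ such that $\mathrm{Search}_0$ gives every sound agent a point within $4\tau$ of $q$ and a value within $\kappa$ of $\min F$.

*Proof.* Call a number *held* if every sound agent's copy is within $4\tau$ of it. Let $F_k$ be the minimum of $F$ over its last $M-k$ coordinates. We prove the following by downward induction on $k$. If $q_1,\dots,q_k$ are held, then $\mathrm{Search}_k$ extends them to a held point $q$ with
$$F(q)\le F_k(q_1,\dots,q_k)+\alpha_k,$$
and every sound agent's value is within $9\tau$ of $F(q)$.

For $k=M$ take $\alpha_M=0$. The mean input is within $4\tau+\tau$ of $F(q)$, and Lemma IV.9 adds an error of $4\tau$.

For $k<M$, define the true $a$ by using the true mean of the inputs as $\lambda$ in each update. A sound agent's error in $a$ is at most $4\tau\sum\ell/3\le4\tau$, where the sum is over the steps. So all arguments passed to $\mathrm{Search}_{k+1}$ are held. Every agent's arguments stay in $[0,1]$, because Average returns values in $[0,1]$.

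The function $g(u)=F_{k+1}(q_1,\dots,q_k,u)$ is convex and $1$-Lipschitz. Sound agents learn its two trial values to within $e=\alpha_{k+1}+9\tau$. We claim that each step raises the minimum of $g$ over $[a,a+\ell]$ by at most $2e$.

- Suppose the two true values differ by at most $2e$. By convexity, the minimum over the middle third is within $2e$ of the minimum over the interval. The middle third is retained for every $\lambda\in[0,1]$.
- Otherwise all sound agents compare correctly. Then $\lambda$ is within $\tau$ of a choice in $\{0,1\}$ that retains a minimizer, and the loss is at most $\tau$.

After $J$ steps $\ell\le\tau$. So we may take $\alpha_k=\alpha_{k+1}+2J(\alpha_{k+1}+9\tau)+\tau$. This gives $\alpha_k+10\tau\le(2J+1)(\alpha_{k+1}+10\tau)$, and hence $\alpha_0+10\tau\le\kappa$. ∎

**Lemma IV.9.** Suppose at most $\tau N$ agents are faulty. Then Average gives every sound agent the mean input $\mu$ to within $4\tau$.

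*Proof.* We show that if all sound agents have $|e_n-\mu|\le4s$ before the round with step $s$, they have $|e_n-\mu|\le2s$ after it. The hypothesis holds for $s=1/8$.

Let $n$ be sound, and let $\vartheta=is\in[0,1]$ be within $6s$ of $e_n$. Then $\vartheta$ is within $14s<29s/2$ of every sound agent's estimate. So all sound agents use the threshold $\vartheta$ in the Vote of residue $i$, and its mean input is within $\tau$ of $\mu-\vartheta$. Since $s\ge2\tau$, agent $n$ obtains $+1$ if $\vartheta\le\mu-s$ and $-1$ if $\vartheta\ge\mu+s$.

The new estimate is therefore below $\mu+s$. If $\mu\ge s$, the multiple of $s$ in $(\mu-2s,\mu-s]$ is among the points considered and receives $+1$. So the new estimate exceeds $\mu-2s$. If $\mu<s$, this bound is automatic. ∎

**Lemma IV.10.** Conditionally on the past, in a decisive Vote each agent outputs the sign of the mean input with probability at least $1-\eta$.

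*Proof.* By symmetry let the mean input be at least $\tau$. Let $\beta$ be the current mean opinion. Each use of Hoeffding's inequality below fails with probability at most $Ce^{-cN\tau^2}$. The first gives $\beta\ge\tau/2$ initially.

Consider a stage that starts with $\beta\ge\tau/2$. Let $\beta_i$ be the sum of the opinions in team $i$, divided by $N$. Its mean is $\gamma\beta/2$. By Hoeffding's inequality, both teams have at most $\gamma N$ members and $\beta_i\ge\gamma\beta/4$.

The loads in blocks $(i,m,+)$ and $(i,m,-)$ then lie in $[1-\gamma,1]$, and the first is lower by $\beta_i$. By (1) and monotonicity,
$$D_n=\delta_n+Z_n,\qquad\delta_n\ge\gamma^2\beta/4=16w\beta .$$
Given the teams, the noise terms $Z_n$ are independent and sub-Gaussian with variance proxy $2Mb/k_2$. Hence $\mathbb P(|Z_n|>w/2)\le\eta/2$. They are also symmetric, being differences of i.i.d. sums.

Let $G(\delta)$ be the expectation of $(\delta+Z_n)/w$ clipped to $[-1,1]$. It is nondecreasing, and $G(0)=0$ by symmetry. For $0\le\delta\le w/2$, no clipping occurs on the event $|Z_n|\le w/2$, so $G(\delta)-G(0)\ge\delta/(2w)$. Every new opinion thus has mean at least $\min\{8\beta,1/4\}$. By Hoeffding's inequality, the new mean opinion is at least $\min\{4\beta,1/8\}$.

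After $\log_2(1/\tau)$ stages, $\beta\ge1/8$. In the last stage $\delta_n\ge2w$, so agent $n$ outputs $+1$ whenever $|Z_n|\le w/2$. The Hoeffding failures have total probability below $\eta/2$. ∎

We record three consequences.

**Corollary 1 (regret).** Let $M\ge3$. Tuned to a large horizon $T$, EVE has $R(T)=\tilde O(T^{1-1/(M+1)})$ for all $N\ge T^{7/(M+1)}$. If $\gamma\le1/(4M)$, any regret bound valid for all large $N$ is $\tilde\Omega(T^{1-1/M})$.

*Proof.* Use (3) with Theorem IV.2 at $\varepsilon=T^{-1/(M+1)}$, and with Theorem V.1 at a suitable $\varepsilon=\tilde\Theta(T^{-1/M})$. ∎

**Corollary 2 (central planner).** For $N\ge\varepsilon^{-7}$, a planner who sees all rewards and chooses all actions achieves $B_\varepsilon(T)\le C\varepsilon^{-3}\ln(1/\varepsilon)+\varepsilon T$.

*Proof.* After the Estimation phase, the planner computes the best plan and its prices directly. Apply Lemmas IV.3, IV.5 and IV.6. ∎

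**Corollary 3 (round-robin sharing).** Suppose the utilities satisfy (1) and have the form (2), with known constants $c_m>0$ and $\sum_mc_m\le1$. For $N\ge\varepsilon^{-7}$, a distributed algorithm achieves $B_\varepsilon(T)\le\tilde O(\varepsilon^{-2})+\varepsilon T$. The constants now also depend on the $c_m$.

*Proof.* All agents use each resource together for $O(h^{-2}\ln(1/h))$ slots. The mean reward is $c_mu_{n,m}$. So with probability at least $1-h$, all but $hN$ agents obtain estimates $v_{n,m}\in[0,1]$ within $h$ of $u_{n,m}$.

Negotiate the single plan $x=(c_1,\dots,c_M)$. In the proof of Lemma IV.5, use the weights $\min\{1,c_m/x_m^*\}$. Then $\frac1N\sum_n\sigma_{n,m}\le c_m$, and since $p\ge0$ we get $V(x)\ge W^*-2h$. The proof of Lemma IV.6 gives loads at most $c_m+h$, at which the utilities are at least $u_{n,m}-h/c_m$. The loss is $O(h)$, so it suffices to take $h$ a small multiple of $\varepsilon$. ∎

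## V. Lower bounds

In this section $\gamma\le1/(4M)$ and the noise is Gaussian with variance $b$. An agent's rule may also depend on its own utility functions. The notation of Sections III and IV is no longer in force.

**Theorem V.1.** Let $M\ge2$, $N\ge\exp(\varepsilon^{-M})$ and $T\le c\,\varepsilon^{-M}\ln^{-M^2/2}(1/\varepsilon)$. Every distributed algorithm has an instance with $B_\varepsilon(T)\ge0.9T$.

This theorem uses a very large population and private coins only. The next one needs neither restriction, at the cost of a smaller exponent. It is proved in Appendix B.

**Theorem V.2.** Let $M\ge7$, $\varepsilon^{-3}\le N\le c\,\varepsilon^{-M/2}$ and $T\le cN^{1/3}$. Every distributed algorithm, even one with a shared random string, has an instance with $B_\varepsilon(T)\ge0.9T$.

**The instances.** Both proofs use small perturbations of round-robin sharing. Put $q=1/(2M)$ and $U^0(x)=\frac12\min\{1,q/x\}$. Divide $[q,2q]$ into $L$ equal intervals. Let $\psi_i$ be the tent function supported on the $i$-th interval, with slopes $\pm M/4$ and height $H=1/(16L)$. An agent of *type* $s\in\{0,1\}^{M\times L}$ has utility
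$$U^0(x)+\sum_{i=1}^Ls_{m,i}\,\psi_i(x)$$
on resource $m$. The slope of $U^0$ is at most $-M/4$ on $[q,2q]$ and at most $-1/(4M)$ on $[q,1]$. So these utilities are nonincreasing, lie in $[0,1]$, and satisfy (1). They are also $2M$-Lipschitz.

A *cell* is an element $\theta\in\{1,\dots,L\}^M$. There are $K=L^M$ cells. For $x\in\mathbb R^M$, let $\theta(x)_m$ be the index of the interval nearest to $x_m$, with ties going to the smaller index. Put $O_\theta(s)=\max_ms_{m,\theta_m}$, and let $\bar O_\theta$ be its average over the population.

Let $D_0$ be the law of a type whose entries are independent bits of mean $\lambda=q/2$. Norms, inner products and $\mathbb E_0$ refer to $D_0$. The mean $\omega=\mathbb E_0O_\theta$ does not depend on $\theta$. Define
$$\chi_\theta(s)=-\prod_{m=1}^M\frac{\lambda-s_{m,\theta_m}}{\sqrt{\lambda(1-\lambda)}},\qquad a=(\lambda(1-\lambda))^{M/2}.$$
The $\chi_\theta$ are orthonormal, have mean zero, and satisfy $|\chi_\theta|\le1/a$. Since $O_\theta=1-\prod_m(1-s_{m,\theta_m})$, independence gives
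$$\langle O_\theta,\chi_{\theta'}\rangle=a\,\mathbb 1(\theta=\theta'). \tag{6}$$

*Proof of Theorem V.1.* Let $T\le K/(4M+4)$; the value of $L$ is chosen at the end. We construct a law of types that produces the same loads as $D_0$ but contains a better cell.

*Step 1: a reference trajectory.* Define $\bar x^1,\dots,\bar x^T$ recursively. The *isolated copy* of agent $n$ follows that agent's rule, but its rewards in slot $t$ are generated at the loads $\bar x^t$. Let $f_{t,m}(s)$ be the probability that an isolated copy of type $s$ uses $m$ in slot $t$, averaged over $n$. This depends only on the earlier reference loads. Set $\bar x_m^t=\mathbb E_0f_{t,m}$.

*Step 2: a hidden cell.* Let $\mathcal F$ be spanned by the constant function, all $f_{t,m}$, and all $O_{\theta(\bar x^t)}$. Its dimension is at most $1+(M+1)T\le K/2$. Take $g$, $\theta^*$ and $\beta$ from Lemma V.4. Then $D=(1+g/2)D_0$ is a probability law, and
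$$\mathbb E_Df_{t,m}=\bar x_m^t,\qquad\mathbb E_DO_{\theta(\bar x^t)}=\omega,\qquad\mathbb E_DO_{\theta^*}\ge\omega+\beta/2 .$$
Every bit has mean at most $3q/4$ under $D$. Draw the agents' types independently from $D$.

*Step 3: the true loads follow the reference.* Give each agent and its isolated copy the same type and the same coins. In each slot, given the past and the current actions, draw the pairs of rewards independently across agents. Use a maximal coupling for each pair whose histories still agree.

The isolated copies are independent, and their empirical load has mean $\bar x^t$. So it is within $N^{-1/2}$ of $\bar x^t$ in expected Euclidean norm. Let $\rho_t$ be the expected fraction of pairs whose histories differ before slot $t$. Then $\rho_1=0$ and
$$\mathbb E\|x^t-\bar x^t\|_\infty\le\rho_t+N^{-1/2}.$$
The utilities are Lipschitz and the noise is Gaussian. So a pair that agrees before slot $t$ separates in that slot with conditional probability at most $C\|x^t-\bar x^t\|_\infty$. Hence $\rho_{t+1}\le\rho_t+C(\rho_t+N^{-1/2})$, which gives
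$$\mathbb E\|x^t-\bar x^t\|_\infty\le(1+C)^{t-1}N^{-1/2}.$$

*Step 4: the loss.* Let $N\ge e^{C'K}$ for a large constant $C'$. By Markov's and Hoeffding's inequalities, the following hold together with probability at least $0.9$:

- $\|x^t-\bar x^t\|_\infty\le H\beta/(4M)$ for all $t\le T$;
- every $\bar O_\theta$ is within $\beta/16$ of its mean;
- every bit equals $1$ for at most $qN$ agents.

Also $M/(4N)\le H\beta/16$. Lemma V.3, with $y=\bar x^t$ in (a) and the cell $\theta^*$ in (b), gives
$$W^*-W^t\ge H\beta/4=\beta/(64L)\qquad\text{for all }t\le T .$$
This exceeds $\varepsilon$ for $L=\lfloor c'\varepsilon^{-1}\ln^{-M/2}(1/\varepsilon)\rfloor$ with $c'$ small. With this $L$, the hypotheses of the theorem imply the conditions placed on $N$ and $T$. Averaging over the types yields a fixed instance. ∎

**Lemma V.3.**

(a) For every $y\in\mathbb R^M$, an allocation with loads $x$ has welfare at most $\frac14+H\bar O_{\theta(y)}+\frac M4\|x-y\|_\infty$.

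(b) Suppose $N\ge4ML$ and every bit equals $1$ for at most $qN$ agents. Then $W^*\ge\frac14+H\bar O_\theta-\frac M{4N}$ for every cell $\theta$.

*Proof.* (a) The functions $U^0$ contribute $\sum_mx_mU^0(x_m)\le Mq/2=1/4$. For an agent of type $s$ on resource $m$, the tents contribute at most $Hs_{m,\theta(y)_m}+\frac M4|x_m-y_m|$.

(b) Let $x_m$ be the midpoint of interval $\theta_m$, rounded up to a multiple of $1/N$. Then $q\le x_m\le2q$, so $\sum_mx_m\le1$. Place each agent with $O_\theta=1$ on a resource $m$ with $s_{m,\theta_m}=1$. This puts at most $qN$ agents on each resource. Add other agents until the loads equal $x$. The functions $U^0$ now contribute exactly $1/4$, and each agent with $O_\theta=1$ gains at least $H-M/(4N)$ from its tent. ∎

**Lemma V.4.** Let $K$ be large, and let $\mathcal F$ be a linear space of functions of the type with $\dim\mathcal F\le K/2$. There are a cell $\theta^*$ and a function $g\perp\mathcal F$ with $|g|\le1$ and
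$$\langle g,O_{\theta^*}\rangle\ge\beta:=c(\ln K)^{-M/2}.$$

*Proof.* Choose $f_\theta\in\mathcal F$ nearest to $O_\theta$ in $L_1$, and let $\delta=\max_\theta\|O_\theta-f_\theta\|_1$. By $L_1$–$L_\infty$ duality, it suffices to show $\delta\ge\beta$.

Let $G$ be the set of types on which $|O_\theta-f_\theta|\le K$ for all $\theta$. By Markov's inequality and a union bound, its complement has probability at most $\delta$. So $e_\theta=O_\theta-f_\theta\mathbb 1_G$ satisfies $\|e_\theta\|_1\le2\delta$ and $\|e_\theta\|_\infty\le K$.

Within the span of the $\chi_\theta$, consider the subspace orthogonal to $\{f\mathbb 1_G:f\in\mathcal F\}$. It has dimension at least $K/2$. The squared norms of the projections of the $K$ functions $\chi_\theta$ onto it add up to its dimension. So it contains a unit vector $z$ with $\langle z,\chi_\theta\rangle\ge1/\sqrt2$ for some $\theta$. By (6),
$$\langle z,e_\theta\rangle=\langle z,O_\theta\rangle\ge a/\sqrt2 .$$

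The function $z$ has degree $M$. Put $p=2\ln K$ and $A=e\,(p/\lambda)^{M/2}$. Hypercontractivity (Appendix A) gives $\|z\|_p\le A/e$, so
$$\mathbb E_0\big[|z|\,\mathbb 1(|z|>A)\big]\le A^{1-p}\|z\|_p^p\le A/K^2 .$$
Splitting according to whether $|z|\le A$, we get $a/\sqrt2\le2A\delta+A/K$. For large $K$ this yields $\delta\ge a/(4A)$. ∎

## VI. Conclusions

Non-communicating agents can learn a near-optimal allocation in a time independent of their number, using only their own noisy rewards. For $M\ge3$ resources and general decreasing utilities, that time is $\tilde\Theta(\varepsilon^{-M})$. A central planner needs $\tilde O(\varepsilon^{-3})$ slots. For round-robin sharing with known capacities, $\tilde O(\varepsilon^{-2})$ slots suffice without any planner.

Two gaps remain. The exponent of the cumulative regret is only located between $1-1/M$ and $1-1/(M+1)$. With shared randomness and large $M$, the exponent of the learning time is only located between $M/6$ and $M$.

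## Appendix

### A. Standard inequalities

- **Sub-Gaussian tails.** The average of $k$ independent zero-mean sub-Gaussian variables with variance proxy $b$ exceeds $u$ in absolute value with probability at most $2e^{-ku^2/(2b)}$. A centered variable with range of length $1$ has proxy $1/4$ (Hoeffding).
- **Chernoff.** A binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Ville.** A nonnegative supermartingale started at $1$ ever reaches $e^A$ with probability at most $e^{-A}$.
- **Hypercontractivity** [20, Ch. 10]. Let $z$ be a polynomial of degree at most $M$ in independent bits of mean $\lambda\le1/2$. Then $\|z\|_p\le(p/\lambda)^{M/2}\|z\|_2$ for all $p\ge2$.

### B. Proof of Theorem V.2

We show that, on a random instance, all of the first $T$ slots are bad with probability at least $0.9$. We may therefore take $T=\lfloor cN^{1/3}\rfloor$. The instance is independent of the shared string, so we may fix that string.

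*Step 1: the random instance.* Take $L=\lfloor a^2/(64\varepsilon)\rfloor$, so that $N\le Cc\sqrt K$. Draw a uniform cell $\theta$, and draw the types independently from $(1+a\chi_\theta)D_0$. By (6), $O_\theta$ has mean $\omega+a^2$, and every other $O_{\theta'}$ has mean $\omega$. Every bit has mean $\lambda$.

By Hoeffding's inequality, with probability $1-o(1)$, all $\bar O_{\theta'}$ are within $a^2/8$ of their means and the hypothesis of Lemma V.3(b) holds. By that lemma, every slot with $\theta(x^t)\ne\theta$ then loses at least $\frac34Ha^2-\frac M{4N}>\varepsilon$. It remains to show that $\theta(x^t)\ne\theta$ for all $t\le T$ with probability at least $0.95$.

*Step 2: blurring the loads.* Put $d=MT$. In the *blurred system*, after the actions of slot $t$ we draw a standard Gaussian vector $\xi^t\in\mathbb R^M$ and set
$$y^t=Nx^t+d\,\xi^t .$$
Rewards are generated at the loads $y^t/N$, with the utilities extended continuously by constants outside $[0,1]$.

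Add the $\xi^t$ to the true system as unused variables. An agent's mean reward on $m$ differs between the two systems by at most $2Md|\xi_m^t|/N$. By the chain rule, the Kullback–Leibler divergence between them is at most $2M^2d^2T/(bN)\le Cc^3$. For small $c$, Pinsker's inequality bounds their total variation distance by $0.01$. We work with the blurred system from now on.

*Step 3: a derivative formula.* Write $y=(y^1,\dots,y^T)\in\mathbb R^d$. Let $A_n\in\{0,1\}^d$ record which resource agent $n$ uses in each slot. Let $\mu_n(\cdot\mid s,y)$ be the law of $A_n$ when the agent has type $s$ and its rewards are generated from a fixed sequence $y$. Actions in slot $t$ depend only on earlier entries of $y$. So, given the types, the joint density of $(y,A_1,\dots,A_N)$ is
$$\varphi\Big(y-\sum_nA_n\Big)\prod_n\mu_n(A_n\mid s_n,y), \tag{7}$$
where $\varphi$ is the density of $\mathcal N(0,d^2I)$.

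For $0\le\alpha\le a$, let $P_\alpha$ be the law of the blurred system with types drawn from $(1+\alpha\chi_\theta)D_0$. Let $P_\alpha^{-n}$ be the same with agent $n$ always idle. Under $P_\alpha^{-n}$, the vector $\xi=(y-\sum_{k\ne n}A_k)/d$ is standard Gaussian. Put $\zeta_i=e^{\xi_i/d-1/(2d^2)}-1$. For $A\in\{0,1\}^d$,
$$\varphi(d\xi-A)/\varphi(d\xi)=\prod_{i=1}^d(1+A_i\zeta_i). \tag{8}$$
For $S\subseteq\{1,\dots,d\}$ let
$$c_{n,\theta,S}(y)=\mathbb E_0\big[\chi_\theta(s)\,\mu_n(A_i=1\text{ for all }i\in S\mid s,y)\big].$$
Integrate (7) over the types, differentiate in $\alpha$, and expand (8). For any event $E$ determined by $y$,
$$\frac{\partial}{\partial\alpha}P_\alpha(E)=\sum_n\mathbb E_{P_\alpha^{-n}}\Big[\mathbb 1_E\sum_Sc_{n,\theta,S}(y)\prod_{i\in S}\zeta_i\Big]. \tag{9}$$

*Step 4: bounding the derivative.* Put $Q_{n,\theta}(y)=\sum_Sd^{-|S|}c_{n,\theta,S}(y)^2$. Bessel's inequality gives $\sum_\theta c_{n,\theta,S}^2\le1$, so
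$$\sum_\theta Q_{n,\theta}(y)\le(1+1/d)^d<3. \tag{10}$$
By Cauchy–Schwarz, the inner sum in (9) is at most $Z\sqrt{Q_{n,\theta}}$ in absolute value, where $Z^2=\prod_i(1+d\zeta_i^2)$.

Let $\Lambda$ be the density of $(y,(A_k)_{k\ne n})$ under $P_\alpha$ relative to $P_\alpha^{-n}$. It is an average of the ratios (8), so $\Lambda\ge\prod_ie^{-|\xi_i|/d-1/(2d^2)}$. The $\xi_i$ are independent standard Gaussians under $P_\alpha^{-n}$, so
$$\mathbb E_{P_\alpha^{-n}}[Z^2/\Lambda]\le(1+O(1/d))^d\le C .$$
Writing $Z\sqrt{Q}=(Z/\sqrt\Lambda)\sqrt{\Lambda Q}$ and using Cauchy–Schwarz twice more,
$$\Big|\frac{\partial}{\partial\alpha}P_\alpha(E)\Big|\le C\sum_n\sqrt{\mathbb E_{P_\alpha}[\mathbb 1_EQ_{n,\theta}]}\le C\sqrt{N\,\mathbb E_{P_\alpha}\Big[\mathbb 1_E\sum_nQ_{n,\theta}\Big]}. \tag{11}$$

*Step 5: the cell is missed.* Let $E_\theta$ be the set of $y$ such that

- $\sum_nQ_{n,\theta}(y)\le300N/K$, and
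- no $x$ within $10d^{3/2}/N$ of any $y^t/N$, in the maximum norm, has $\theta(x)=\theta$.

Fix $y$. By (10), the first condition fails for at most $K/100$ cells. Since $10d^{3/2}/N=O(\varepsilon^{3/2})$ is less than half an interval length, the second fails for at most $2^MT=o(K)$ cells.

The law $P_0$ does not depend on $\theta$, so $P_0(E_\theta)\ge0.98$ on average over $\theta$. By (11),
$$|P_a(E_\theta)-P_0(E_\theta)|\le CN/\sqrt K\le0.01$$
for small $c$. By Chebyshev's inequality, all $d$ blurring variables $\xi_m^t$ are at most $10\sqrt d$ in absolute value with probability at least $0.99$. When this and $E_\theta$ both hold, $\theta(x^t)\ne\theta$ for all $t\le T$.

The cell is thus missed with probability at least $0.96$ in the blurred system, and at least $0.95$ in the true one. ∎

### C. Condition (1) cannot be dropped

Let only resource 1 have value, and let half of the agents value it at $1/4$ at every load. In one instance, the other half value it at $0$. In a second instance, they value it at $1$ up to load $1/2$ and at $0$ above that load.

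Let $z$ be the load that the first half places on the resource in a given slot. Their rewards do not depend on the instance, so neither does the law of $z$. The loss is $(1/2-z)/4$ in the first instance and at least $3z/4$ in the second. The two expected losses add up to at least $1/8$ in every slot, so one instance has $R(T)\ge T/16$.
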